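\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\om}{\boldsymbol{\omega}_R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Logarithmically Many Random Fourier Features Are Necessary and Sufficient for Minimax Two-Sample Testing with the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Mean Discrepancy (MMD) test based on random Fourier features compares the means of the features in two samples. Choi and Kim showed that it attains the minimax separation rate $n^{-1/2}$ over all distributions with $n$ features. We ask how many features are needed when the test may use their joint distribution. For the Gaussian kernel in high dimension, the answer is of order $\log n$. The upper bound holds for all distributions, has constants free of the dimension, and is attained by an explicit test that multiplies features together. More generally, products of $K$ features reduce the required number from $n$ to $n^{1/K+o(1)}$. The results extend to all Gaussian scale mixtures, for which order $\min\{d,\log n\}$ linear measurements of each observation are necessary and sufficient in dimension $d$. They fail for the product Laplace kernel, for which every test needs at least order $\min\{d,n/\sqrt{\log n}\}$ measurements. Our main tool is a dimension-free theorem on random subset sums: the normalized subset sums of $O(\log(1/p))$ Gaussian vectors hit any given set of Gaussian measure $p$ with high probability.
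\end{abstract}

{\setcounter{tocdepth}{2}\tableofcontents}

\section{Introduction}

A two-sample test decides whether two sets of observations were drawn from the same distribution. For multivariate data, a standard choice is the kernel test based on the maximum mean discrepancy \citep[MMD,][]{gretton}. With $n$ observations per sample, it detects every pair of distributions whose MMD exceeds a constant multiple of $n^{-1/2}$. This guarantee involves no assumption on tails, smoothness or dimension, and the rate is optimal \citep{kimschrab}.

Random Fourier features \citep[RFF,][]{rahimi} compress the data before the test is run. One draws frequencies $\omega_1,\dots,\omega_R$ and keeps only $\cos(\omega_r^\top x)$ and $\sin(\omega_r^\top x)$ from each observation $x$. The RFF-MMD test of \citet{zhao} then compares the averages of these features. \citet{choikim} proved that $R=n$ frequencies preserve the optimal rate, and that no fixed $R$ gives a consistent test. For the second result they introduced the \emph{moment equivalence} condition, under which all mixed moments of the features up to a given order agree in the two populations.

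In their work, mixed moments serve to control the null distribution. They also carry signal that averaging discards, since a product of features is a Fourier feature at a sum of frequencies. This suggests the following question.
\begin{quote}
\emph{How many random features does minimax MMD testing require, if the test may use their mixed moments, or their entire joint distribution?}
\end{quote}
The question separates the information lost in compressing the data from the information lost in averaging. We show that for the Gaussian kernel nearly all of the loss comes from averaging, and that order $\log n$ features are necessary and sufficient. For the product Laplace kernel the loss comes from compression, and $R=n$ is almost the best possible choice for any test.

\subsection{Related work}

\citet[Theorem 7]{choikim} give the smallest number of Fourier features known to us for the minimax MMD rate over all distributions, namely $R=n$. They obtain smaller values over restricted classes, as do \citet{mukherjee} for a spectrally regularized test. Kernel thinning \citep{domingo} and Nystr\"om approximation \citep{chatalic} attain the rate in sub-quadratic time under tail or spectral assumptions. \citet{choipandey} remove such assumptions for several product kernels. Their algorithm is sub-quadratic when $d=o(\log n/\log\log n)$, and they reduce the dimension by principal components under a latent low-dimensional model. The dimension reduction in this paper needs no model and does not look at the data.

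Entrywise approximation of the kernel by $R$ random features controls the squared MMD up to an additive error that decays like $R^{-1/2}$ \citep{sutherland,dutta}. The distortion of a Johnson--Lindenstrauss embedding into $R$ dimensions decays at the same rate \citep{jl}. Such bounds cannot resolve a squared MMD of order $1/n$ with $\log n$ measurements. Among tests based on random projections, \citet{lopes} treat differences in means. \citet{cuesta} show that one projection distinguishes a fixed pair of distributions under a moment condition, but give no uniform rate.

Our proofs draw on several earlier ideas. The alternatives in the lower bounds have compactly supported characteristic functions, as in \citet{chwialkowski} and \citet{choikim}. Generating many random points as subset sums of a few is familiar from proofs of the theorem of \citet{goldreichlevin}. There the sums are pairwise independent, whereas ours are strongly correlated. The random subset sum problem \citep{lueker,becchetti} concerns sums that land in a small box, with bounds polynomial in the dimension; we need arbitrary targets and no dependence on the dimension. \citet{klartag} use hypercontractivity to show that a random equator samples a small subset of a sphere accurately. One step of our argument adapts the proof by \citet{mossel} of the spread lemma of \citet{alweiss} and \citet{frankston}. Finally, our allocation of observations to frequencies follows the work investment strategy of \citet{levin}.

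\subsection{Our contributions}

\begin{itemize}
\item \textbf{Lower bounds for all tests (Section~\ref{sec:lower}).} In high dimension, any minimax test based on $R$ linear measurements needs $R\gtrsim\log n$ for a Gaussian scale mixture (Theorem~\ref{thm:radial}), and $R\gtrsim n/\sqrt{\log n}$ for the product Laplace kernel (Theorem~\ref{thm:laplace}).
\item \textbf{A subset sum theorem (Section~\ref{sec:subset}).} About $Kp^{-1/K}$ Gaussian vectors suffice for their $K$-term sums to hit an arbitrary set of measure $p$, with nearly the expected frequency (Theorem~\ref{thm:subset}).
\item \textbf{Optimality with logarithmically many features (Section~\ref{sec:test}).} An explicit test attains the rate $n^{-1/2}$, without logarithmic loss, from $O(\log n)$ features (Theorem~\ref{thm:test} and Corollary~\ref{cor:main}).
\item \textbf{A trade-off between order and number (Sections~\ref{sec:lower} and~\ref{sec:test}).} For the Gaussian kernel and fixed $K$, exactly $\epsilon^{-2/K+o(1)}$ features are needed for the moments of order at most $K$ to reveal an MMD separation of $\epsilon$ (Proposition~\ref{prop:me} and Corollary~\ref{cor:pop}).
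\end{itemize}

\paragraph{Organization.} Section~\ref{sec:background} defines the testing problem and the class of tests. Section~\ref{sec:lower} contains the negative results, and Section~\ref{sec:upper} the matching positive ones. Section~\ref{sec:discussion} discusses limitations and open questions. The proofs are in the appendix.

\section{Background}\label{sec:background}

This section recalls the minimax framework and the MMD, and then specifies what it means for a test to use $R$ features.

\subsection{Two-sample problem}

We observe independent samples $X_1,\dots,X_{n_1}\sim P_X$ and $Y_1,\dots,Y_{n_2}\sim P_Y$ in $\R^d$, and put $n=\min\{n_1,n_2\}$. A randomized test $\Delta$ has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P_X=P_Y$. Its uniform separation is
\[
\rho(\Delta,\beta)=\inf\Big\{\epsilon>0:\ \sup_{\MMD(P_X,P_Y)\ge\epsilon}\PP(\Delta=0)\le\beta\Big\}.
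\]
The supremum is over all pairs of distributions with the stated separation. Probabilities include the randomness of the test. We call a test \emph{minimax} if $\rho(\Delta,\beta)$ is at most a constant multiple of $n^{-1/2}$.

\subsection{Maximum Mean Discrepancy}

Let $k(x,y)=\int e^{\sqrt{-1}\,\omega^\top(x-y)}d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$. Let $D=\phi_X-\phi_Y$ be the difference of the two characteristic functions. By \citet[Corollary 4]{sriperumbudur},
\begin{equation}\label{eq:mmd}
\MMD^2(P_X,P_Y)=\int|D(\omega)|^2\,d\Lambda(\omega).
\end{equation}
We mainly consider \emph{Gaussian scale mixtures}
\[
k_\nu(x,y)=\int_0^\infty e^{-t^2\|x-y\|_2^2/2}\,d\nu(t),
\]
where $\nu$ is a probability measure on $(0,\infty)$. Here $\Lambda$ is the law of $tg$ for independent $t\sim\nu$ and $g\sim N(0,I_d)$. Up to normalization, these are all the continuous radial kernels that vanish at infinity and are positive definite in every dimension \citep{schoenberg}. They include the isotropic Mat\'ern kernels, the inverse multiquadric kernels and $e^{-\|x-y\|_2}$. By the \emph{Gaussian kernel} we mean the case where $\nu$ is the point mass at $1$; other bandwidths are obtained by rescaling the data. We also consider the \emph{product Laplace kernel} $e^{-\|x-y\|_1}$, for which $\Lambda$ is a product of standard Cauchy laws.

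\subsection{Random Fourier features}

Given frequencies $\om=(\omega_1,\dots,\omega_R)$, the \emph{phases} of $x\in\R^d$ are
\[
z(x)=(\omega_1^\top x,\dots,\omega_R^\top x)\in\R^R,
\]
and its Fourier features are the cosines and sines of the phases. An \emph{$R$-feature test} draws $\om$ from any joint law, independently of the data. It then decides using only $\om$, the phases of the observations, and auxiliary randomness. Every test computed from $R$ Fourier features belongs to this class, so lower bounds for the class apply to all such tests. For the Gaussian kernel, the test that we construct will use only the cosines and sines.

Following \citet{choikim}, we say that the \emph{$K$-ME condition} holds, and write $\om\in\mathcal E_K$, if every monomial of degree at most $K$ in the $2R$ cosines and sines has the same expectation under $P_X$ and $P_Y$.

\section{Lack of power with few features}\label{sec:lower}

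We first describe which frequencies are visible to an $R$-feature test, and then state three lower bounds.

\subsection{Preliminaries and intuition}

By Euler's formula, the polynomials of degree at most $K$ in the features are spanned by the functions $e^{\sqrt{-1}\,a^\top z(x)}$ with $a\in\mathbb Z^R$ and $\|a\|_1\le K$. Hence
\begin{equation}\label{eq:me}
\om\in\mathcal E_K\iff D\Big(\sum_{r=1}^Ra_r\omega_r\Big)=0\quad\text{for all }a\in\mathbb Z^R\text{ with }\|a\|_1\le K.
\end{equation}
The means probe $D$ at about $R$ points, and moments of order $K$ probe it at about $R^K$ points. The joint law of the phases determines $D$ on the whole span of the frequencies. To hide a discrepancy, we place the support of $D$ away from the probed set. A finite set can be avoided by a slab whose $\Lambda$-measure is inversely proportional to the size of the set. To avoid an $R$-dimensional subspace, we use a set whose measure is exponentially small in $R$.

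The product Laplace kernel allows a different construction. Noise of size $1/m$ in each of $m$ coordinates has bounded $\ell_1$ norm, so it changes the MMD only by a constant factor. A discrepancy at a slightly finer scale in one coordinate still contributes nearly $1/m$ to the squared MMD. When $R$ is much smaller than $m$, the phases cannot separate a typical coordinate from the others, and the noise hides the discrepancy.

\subsection{Main results}

For a kernel $k_\nu$, fix $t_0>0$ such that $c_\nu:=\nu([t_0,2t_0])>0$. For the Gaussian kernel, $c_\nu=1$. Our first result is a quantitative form of \citet[Proposition 2]{choikim}. It is proved in Appendix~\ref{pf:me}.

\begin{proposition}\label{prop:me}
Consider a kernel $k_\nu$, integers $d,K,R\ge1$ and $\eta\in(0,1)$. For any law of $\om$, there is a pair $(P_X,P_Y)$ such that
\[
\MMD^2(P_X,P_Y)\ge e^{-8}c_\nu\,\eta\,\{e(1+2R/K)\}^{-K}
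\qquad\text{and}\qquad \PP(\om\in\mathcal E_K)\ge1-\eta .
\]
\end{proposition}

At separation $n^{-1/2}$, therefore, order $n$ features are needed for the population means of the features to differ. For fixed $K$, order $n^{1/K}$ features are needed for some moment of order at most $K$ to differ. The next result, proved in Appendix~\ref{pf:radial}, places no restriction on how the features are used.

\begin{theorem}\label{thm:radial}
Consider a kernel $k_\nu$. Let $\eta\in(0,1)$, $m=\lceil2R/\eta\rceil$ and $d\ge m$. Every level-$\alpha$ $R$-feature test has power at most $\alpha+\eta$ against some pair with $\MMD^2(P_X,P_Y)\ge c_\nu e^{-7m}$.
\end{theorem}

For the product Laplace kernel, a much larger separation can go undetected. The proof is in Appendix~\ref{pf:laplace}.

\begin{theorem}\label{thm:laplace}
Consider the kernel $e^{-\|x-y\|_1}$. Let $\eta\in(0,1)$, $m=\lceil2R/\eta\rceil$ and $d\ge m$. Every level-$\alpha$ $R$-feature test has power at most $\alpha+2\eta$ against some pair with
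\[
\MMD^2(P_X,P_Y)\ge\frac{1}{400\,m\sqrt{\log(12n/\eta)}} .
\]
\end{theorem}

\section{Optimal number of random features}\label{sec:upper}

We now match the bounds for Gaussian scale mixtures. Fix an order $K\ge1$ and draw
\begin{equation}\label{eq:freq}
\omega_1,\dots,\omega_R\overset{\mathrm{i.i.d.}}{\sim}N(0,I_d/K).
\end{equation}
These are the usual frequencies for the Gaussian kernel with its bandwidth multiplied by $\sqrt K$. For each $K$-element subset $S$ of $[R]=\{1,\dots,R\}$, the sum $\omega_S=\sum_{r\in S}\omega_r$ is standard Gaussian.

\subsection{Subset sums of Gaussian frequencies}\label{sec:subset}

By \eqref{eq:mmd}, a separated pair has a set of frequencies, possibly of very small measure, on which $|D|$ is large. We know nothing about the shape of this set. The following theorem shows that the sums $\omega_S$ find it whatever its shape.

\begin{theorem}\label{thm:subset}
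There is an absolute constant $c_0>0$, and for each $\delta\in(0,1)$ a constant $C_\delta$, with the following property. Let $d,K\ge1$, $p\in(0,1]$ and $\beta\in(0,1)$. Let $A\subseteq\R^d$ be a Borel set of standard Gaussian measure at least $p$. If
\[
R\ge C_\delta\,K\,p^{-(1+\delta)/K}\log(2/\beta),
\]
then with probability at least $1-\beta$ under \eqref{eq:freq},
\[
\binom RK^{-1}\#\{S\subseteq[R]:|S|=K,\ \omega_S\in A\}\ \ge\ c_0\,p^{1+\delta}.
\]
\end{theorem}

If $A$ has measure exactly $p$, the expected number of hits is $\binom RKp$. Thus $R\gtrsim Kp^{-1/K}$ is necessary for even one hit with constant probability, and the theorem is sharp up to $\delta$ for every $K$. With $K\asymp\log(1/p)$, it gives the optimal order $R\asymp\log(1/p)$.

The difficulty is that when $R\asymp K$, two typical subsets share a constant fraction of their elements, and the number of hits need not concentrate around its mean. The proof, in Appendix~\ref{pf:subset}, proceeds by recursion. A planting argument shows that a pool of vectors supplies all but a small fraction of the $K$ summands. Hypercontractivity and its reverse form then show that the missing summands face a problem of the same kind, in which $K$ and $\log(1/p)$ have shrunk by the same factor. The pool sizes therefore form a geometric series. This avoids the extra factor $\log K$ that appears in the spread lemma.

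\subsection{Uniform consistency in MMD metric}\label{sec:test}

Fix $\delta\in(0,1)$ and let $J=\lfloor n^{1+\delta}\rfloor$. For $\ell=1,\dots,J$, independently draw a uniform $K$-subset $S_\ell$ of $[R]$ and a scale $t_\ell\sim\nu$. Put
\[
\xi_\ell=t_\ell\,\omega_{S_\ell},\qquad
m_\ell=\big\lfloor n\,\ell^{-1/(1+\delta)}\big\rfloor,\qquad
\widehat D_\ell=\frac1{m_\ell}\sum_{i=1}^{m_\ell}\Big(e^{\sqrt{-1}\,\xi_\ell^\top X_i}-e^{\sqrt{-1}\,\xi_\ell^\top Y_i}\Big).
\]
Our test is
\begin{equation}\label{eq:test}
\Delta^\alpha_{K,R}=\one\{\Psi>16\},\qquad\text{where}\qquad
\Psi=\max_{1\le\ell\le J}\frac{m_\ell|\widehat D_\ell|^2}{\log(8\ell^2/\alpha)} .
\end{equation}
This is an $R$-feature test, since $\xi_\ell^\top x=t_\ell\sum_{r\in S_\ell}z_r(x)$. For the Gaussian kernel,
\[
e^{\sqrt{-1}\,\xi_\ell^\top x}=\prod_{r\in S_\ell}\big\{\cos(\omega_r^\top x)+\sqrt{-1}\sin(\omega_r^\top x)\big\},
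\]
so the test compares mixed moments of order $K$ of the Fourier features. Later frequencies receive fewer observations. They are needed only when the discrepancy is confined to a rare set of frequencies, and \eqref{eq:mmd} then forces it to be large on that set.

\begin{theorem}\label{thm:test}
For $\alpha,\beta,\delta\in(0,1)$, there is a constant $C=C(\alpha,\beta,\delta)$ such that the following holds for every kernel $k_\nu$ and all $d,n,K\ge1$. The test $\Delta^\alpha_{K,R}$ has level $\alpha$. If
\[
Cn^{-1/2}\le\epsilon\le1\qquad\text{and}\qquad R\ge CK\epsilon^{-2(1+\delta)/K},
\]
then $\rho(\Delta^\alpha_{K,R},\beta)\le\epsilon$. The same guarantees hold for the permutation test that calibrates $\Psi$ by swapping each pair $(X_i,Y_i)$ independently with probability $1/2$. Computing $\Psi$ takes $O(nRd+Kn^{1+\delta}/\delta)$ operations.
\end{theorem}

The proof is in Appendix~\ref{pf:test}. For fixed $K$, the test is minimax with $O(n^{(1+\delta)/K})$ features. Products of pairs thus already reduce the number of features to about $\sqrt n$. With $K=\lceil\log n\rceil$, the factor $\epsilon^{-2(1+\delta)/K}$ is bounded, and $O(\log n)$ features suffice. The constants do not depend on $d$ or $\nu$, so the dimension and the bandwidth may vary freely with $n$.

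Combining the bounds answers the question from the introduction. Let $R^\star(n,d)$ be the least $R$ for which some level-$\alpha$ $R$-feature test satisfies $\rho(\Delta,\beta)\le C_0n^{-1/2}$.

\begin{corollary}\label{cor:main}
Suppose that $\alpha+\beta<1$, and fix $C_0$ sufficiently large in terms of $\alpha$ and $\beta$. For all sufficiently large $n$ and all $d\ge1$,
\begin{align*}
R^\star(n,d)&\asymp\min\{d,\log n\}&&\text{for every kernel }k_\nu,\\
\min\{d,n/\sqrt{\log n}\}\lesssim R^\star(n,d)&\le\min\{d,n\}&&\text{for the kernel }e^{-\|x-y\|_1}.
\end{align*}
The implied constants and the threshold on $n$ depend only on $\alpha,\beta,C_0$ and, in the first line, $c_\nu$.
\end{corollary}

In particular, the kernels $e^{-\|x-y\|_2}$ and $e^{-\|x-y\|_1}$ have the same minimax rate but exponentially different measurement requirements. This parallels the contrast between dimension reduction for finite subsets of $\ell_2$ and of $\ell_1$ \citep{jl,brinkman}.

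The argument also gives a statement about populations, which can be read as a dimension-free quantitative Cram\'er--Wold theorem.

\begin{corollary}\label{cor:pop}
For $\beta,\delta\in(0,1)$, there is a constant $C=C(\beta,\delta)$ with the following property. Suppose that $\MMD(P_X,P_Y)\ge\epsilon$ for a kernel $k_\nu$ and some $\epsilon\in(0,1]$, and let $R\ge CK\epsilon^{-2(1+\delta)/K}$. With probability at least $1-\beta$ under \eqref{eq:freq}, the laws of $z(X)$ and $z(Y)$ are at total variation distance at least $\epsilon/3$. For the Gaussian kernel, $\om\notin\mathcal E_K$ on the same event.
\end{corollary}

For fixed $K$, the exponent $2/K$ agrees with Proposition~\ref{prop:me}. Both corollaries are proved in Appendix~\ref{pf:cor}.

\section{Discussion}\label{sec:discussion}

For Gaussian scale mixtures, a data-independent linear map into $O(\log n)$ dimensions retains enough information for minimax MMD testing, and no smaller order suffices in high dimension. The requirement of $n$ features in the RFF-MMD test comes from using only their means. For the product Laplace kernel, no other use of the features can save more than a factor of order $\sqrt{\log n}$ in high dimension.

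Our results concern rates. The constant $C_\delta$ produced by the proof of Theorem~\ref{thm:subset} is very large, and we have not studied the test numerically. It would be useful to know whether that theorem holds with moderate constants. Two gaps also remain: the factor $\sqrt{\log n}$ for the product Laplace kernel, and the $o(1)$ in the exponent for fixed $K$. Finally, our lower bounds assume that the frequencies are chosen before the data are seen and are shared by all observations. Data-dependent frequencies, and a description of all translation-invariant kernels for which $O(\log n)$ features suffice, are left open.

\begin{thebibliography}{99}\small
\bibitem[Alweiss et~al.(2021)]{alweiss} Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 194:795--815.
\bibitem[Becchetti et~al.(2022)]{becchetti} Becchetti, L., da Cunha, A., Clementi, A., d'Amore, F., Lesfari, H., Natale, E., and Trevisan, L. (2022). On the multidimensional random subset sum problem. arXiv:2207.13944.
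\bibitem[Borell(1982)]{borell} Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234.
\bibitem[Brinkman and Charikar(2005)]{brinkman} Brinkman, B. and Charikar, M. (2005). On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM}, 52:766--788.
\bibitem[Chatalic et~al.(2025)]{chatalic} Chatalic, A., Letizia, M., Schreuder, N., and Rosasco, L. (2025). A scalable Nystr\"om-based kernel two-sample test with permutations. arXiv:2502.13570.
\bibitem[Choi and Kim(2024)]{choikim} Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.
\bibitem[Choi et~al.(2026)]{choipandey} Choi, I., Pandey, S., and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
\bibitem[Chwialkowski et~al.(2015)]{chwialkowski} Chwialkowski, K., Ramdas, A., Sejdinovic, D., and Gretton, A. (2015). Fast two-sample testing with analytic representations of probability measures. In \emph{NeurIPS}.
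\bibitem[Cuesta-Albertos et~al.(2007)]{cuesta} Cuesta-Albertos, J.~A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.}, 20:201--209.
\bibitem[Domingo-Enrich et~al.(2023)]{domingo} Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. In \emph{AISTATS}.
\bibitem[Dutta and Dutta(2026)]{dutta} Dutta, S. and Dutta, K. (2026). Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179.
\bibitem[Frankston et~al.(2021)]{frankston} Frankston, K., Kahn, J., Narayanan, B., and Park, J. (2021). Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.}, 194:475--495.
\bibitem[Goldreich and Levin(1989)]{goldreichlevin} Goldreich, O. and Levin, L.~A. (1989). A hard-core predicate for all one-way functions. In \emph{STOC}.
\bibitem[Gretton et~al.(2012)]{gretton} Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773.
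\bibitem[Johnson and Lindenstrauss(1984)]{jl} Johnson, W.~B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206.
\bibitem[Kim and Schrab(2023)]{kimschrab} Kim, I. and Schrab, A. (2023). Differentially private permutation tests: applications to kernel methods. arXiv:2310.19043.
\bibitem[Klartag and Regev(2011)]{klartag} Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}.
\bibitem[Levin(1987)]{levin} Levin, L.~A. (1987). One way functions and pseudorandom generators. \emph{Combinatorica}, 7:357--363.
\bibitem[Lopes et~al.(2011)]{lopes} Lopes, M., Jacob, L., and Wainwright, M.~J. (2011). A more powerful two-sample test in high dimensions using random projection. In \emph{NeurIPS}.
\bibitem[Lueker(1998)]{lueker} Lueker, G.~S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures Algorithms}, 12:51--62.
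\bibitem[Mossel et~al.(2022)]{mossel} Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.
\bibitem[Mukherjee and Sriperumbudur(2025)]{mukherjee} Mukherjee, S. and Sriperumbudur, B.~K. (2025). Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755.
\bibitem[Nelson(1973)]{nelson} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.}, 12:211--227.
\bibitem[Rahimi and Recht(2007)]{rahimi} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In \emph{NeurIPS}.
\bibitem[Schoenberg(1938)]{schoenberg} Schoenberg, I.~J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841.
\bibitem[Sriperumbudur et~al.(2010)]{sriperumbudur} Sriperumbudur, B.~K., Gretton, A., Fukumizu, K., Sch\"olkopf, B., and Lanckriet, G. (2010). Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561.
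\bibitem[Sutherland and Schneider(2015)]{sutherland} Sutherland, D.~J. and Schneider, J. (2015). On the error of random Fourier features. In \emph{UAI}.
\bibitem[Zhao and Meng(2015)]{zhao} Zhao, J. and Meng, D. (2015). FastMMD: ensemble of circular discrepancy for efficient two-sample test. \emph{Neural Comput.}, 27:1345--1372.
\end{thebibliography}

\appendix

\section{Technical lemmas}

We write $\gamma_j=N(0,jI_d)$, so that $\gamma_0$ is the point mass at the origin. The first lemma states Gaussian hypercontractivity and its reverse.

\begin{lemma}[\citealp{nelson,borell}]\label{lem:hyper}
Let $f\ge0$ be bounded and measurable, and let $\theta\in[0,1]$. Put $f_\theta(x)=\E f(\sqrt\theta\,x+\sqrt{1-\theta}\,g)$ with $g\sim\gamma_1$, and $\|f\|_a=(\int f^a\,d\gamma_1)^{1/a}$. Suppose that $a\ne0$ and $b=1+\theta(a-1)>0$. Then $\|f_\theta\|_a\le\|f\|_b$ if $a\ge1$, and $\|f_\theta\|_a\ge\|f\|_b$ if $a\le1$.
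\end{lemma}

We use it through the following consequence.

\begin{lemma}\label{lem:sections}
Let $m\ge1$, $0\le j\le m$ and $q=\gamma_m(A)>0$. Put $h_j(u)=\gamma_{m-j}(A-u)$.
\begin{enumerate}
\item[(a)] For $\delta>0$, we have $\int(h_j/q)^{1+\delta}d\gamma_j\le q^{-\delta(1+\delta)j/m}$.
\item[(b)] If $j\le m/4$, then $\gamma_j\{u:h_j(u)\ge q^{1+4j/m}/2\}\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hyper} to $f(x)=\one_A(\sqrt m\,x)$ with $\theta=j/m$. Then $f_\theta(x)=h_j(\sqrt j\,x)$ and $\|f\|_b=q^{1/b}$. With $a=1+\delta$, the integral in (a) is at most $q^{a/b-a}=q^{-a\delta\theta/b}\le q^{-a\delta\theta}$. With $a=-1$ and $\theta\le1/4$, we get $\int h_j^{-1}d\gamma_j\le q^{-1/(1-2\theta)}\le q^{-(1+4\theta)}$. Markov's inequality gives (b).
\end{proof}

The next two lemmas are the core of Theorem~\ref{thm:subset}. Let $W=(w_{r,i})_{r\in[m],i\in[M]}$ be an array of independent standard Gaussian vectors. For a Borel set $A$, a set of rows $T\subseteq[m]$ and $v\in\R^d$, define
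\begin{equation}\label{eq:F}
F_T(v)=M^{-(m-|T|)}\sum_{i\in[M]^{[m]\setminus T}}\one_A\Big(v+\sum_{r\notin T}w_{r,i_r}\Big).
\end{equation}
This is the probability of reaching $A$ from $v$ by adding one uniformly chosen entry from each row outside $T$. The following lemma is proved in Appendix~\ref{pf:plant}.

\begin{lemma}\label{lem:plant}
Let $\delta,\eta,\zeta\in(0,1)$, $\gamma_m(A)\ge q>0$ and $\mathcal T=\{T\subseteq[m]:|T|\le\eta m\}$. Suppose that $M\ge Bq^{-(1+\delta)/m}$, where $B^{\delta\eta m}\ge2^{m+1}/\zeta^2$. With probability at least $1-4\zeta$ over $W$, there is $T\in\mathcal T$ such that
\[
\gamma_{|T|}\{v:F_T(v)\ge\zeta q/2\}\ge\frac{q^{2\eta}}{4|\mathcal T|^2}.
\]
\end{lemma}

Iterating it gives the next lemma, which is proved in Appendix~\ref{pf:rec}. Here $g_1,g_2,\dots$ are independent standard Gaussian vectors and $g_S=\sum_{r\in S}g_r$.

\begin{lemma}\label{lem:rec}
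For $\delta\in(0,1/40]$, there is $B=B(\delta)\ge1$ with the following property. Let $\lambda\ge1$, $K\ge1$ and $M=\lceil Be^{(1+13\delta)\lambda}\rceil$. There is a nonrandom distribution $\pi_K$ on the $K$-subsets of $[2KM]$ such that every Borel set $A$ with $\gamma_K(A)\ge e^{-\lambda K}$ satisfies
\[
\PP\Big(\pi_K\{S:g_S\in A\}\ge\tfrac1{32}e^{-(1+17\delta)\lambda K}\Big)\ge\frac12 .
\]
\end{lemma}

The last two lemmas are used for the lower bounds. For $\omega\in\R^m$ and $w>0$, let $\tau_w(\omega)=\prod_{i=1}^m(1-|\omega^{(i)}|/w)_+$, where $\omega^{(i)}$ denotes the $i$th coordinate. Note that $\int\tau_w^2=(2w/3)^m$.

\begin{lemma}\label{lem:pair}
If $b\in\R^m$ and $\|b\|_\infty\ge w$, there are two distributions on $\R^m$ whose characteristic functions differ by $\tau_w(\omega-b)+\tau_w(\omega+b)$.
\end{lemma}

\begin{proof}
The function $\tau_w$ is the characteristic function of a product $f$ of Fej\'er densities. The functions $f(x)\{1\pm\cos(b^\top x)\}$ are nonnegative and integrate to $1\pm\tau_w(b)=1$. Their difference $2f(x)\cos(b^\top x)$ has the stated Fourier transform.
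\end{proof}

\begin{lemma}\label{lem:tv}
Suppose that, with probability at least $1-\eta$ over the frequencies of a level-$\alpha$ $R$-feature test, the laws of $z(X)$ and $z(Y)$ are within total variation distance $v$. Then the power of the test against $(P_X,P_Y)$ is at most $\alpha+\eta+nv$.
\end{lemma}

\begin{proof}
Replace the distribution of the smaller sample by that of the other sample. The result is a null pair. On the stated event, this changes the joint law of all phases by at most $nv$ in total variation. Now average over the frequencies.
\end{proof}

\section{Proofs}

\paragraph{Notation and conventions.} In the lower bounds, we construct distributions on $\R^m$ with $m\le d$ and set the other coordinates to zero. Only the first $m$ coordinates of each frequency then matter. We write $V\subseteq\R^m$ for the span of these truncated frequencies and $\Pi$ for the orthogonal projection onto $V$, so that $\operatorname{tr}\Pi\le R$. Since the law of $\om$ is arbitrary, rescaling the data allows us to take $t_0=1$. For the kernel $k_\nu$, the marginal of $\Lambda$ on $\R^m$ then has density at least
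\begin{equation}\label{eq:density}
c_\nu(8\pi)^{-m/2}e^{-\|\omega\|_2^2/2}.
\end{equation}
We will use the numerical bound $\frac23(8\pi)^{-1/2}e^{-9/2}\ge e^{-7}$.

\subsection{Proof of Proposition~\ref{prop:me}}\label{pf:me}

Let $N$ be the number of $a\in\mathbb Z^R$ with $\|a\|_1\le K$. Splitting $a$ into its positive and negative parts shows that $N\le\binom{2R+K}{K}\le\{e(1+2R/K)\}^K$.

Apply Lemma~\ref{lem:pair} with $m=1$, $w=\eta/(2N)$ and $b\in[1,2]$. Let $s_a$ be the first coordinate of $\sum_ra_r\omega_r$. By \eqref{eq:me}, the $K$-ME condition can fail only if $\big||s_a|-b\big|<w$ for one of the $N$ vectors $a$. If $b$ is uniform on $[1,2]$ and independent of $\om$, this has probability at most $2wN=\eta$. Hence some fixed $b$ satisfies $\PP(\om\in\mathcal E_K)\ge1-\eta$. The support of $\tau_w(\cdot-b)$ lies in $[0,3]$, so \eqref{eq:mmd} and \eqref{eq:density} give $\MMD^2\ge c_\nu e^{-7}w\ge c_\nu e^{-8}\eta/N$. \qed

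\subsection{Proof of Theorem~\ref{thm:radial}}\label{pf:radial}

If $\theta$ is uniform on the unit sphere of $\R^m$ and independent of $\om$, then $\E\|\Pi\theta\|_2^2\le R/m\le\eta/2$. By Markov's inequality, some fixed unit vector $\theta$ satisfies $\PP(\|\Pi\theta\|_2^2>3/4)\le\eta$.

Apply Lemma~\ref{lem:pair} with $w=1$ and $b=2\sqrt m\,\theta$, noting that $\|b\|_\infty\ge2$. The function $D$ vanishes outside the open balls of radius $\sqrt m$ centered at $\pm b$. When $\|\Pi\theta\|_2^2\le3/4$, the distance from $\pm b$ to $V$ is at least $\sqrt m$. Then $D$ vanishes on $V$, so $z(X)$ and $z(Y)$ have the same characteristic function. Lemma~\ref{lem:tv} with $v=0$ bounds the power by $\alpha+\eta$.

On the support of $\tau_1(\cdot-b)$ we have $\|\omega\|_2\le3\sqrt m$. Therefore
\[
\MMD^2\ge c_\nu(8\pi)^{-m/2}e^{-9m/2}(2/3)^m\ge c_\nu e^{-7m},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:laplace}}\label{pf:laplace}

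Let $e_1,\dots,e_m$ be the coordinate vectors. Since $\sum_i\|\Pi e_i\|_2^2\le R$, at most $2R$ indices satisfy $\|\Pi e_i\|_2^2>1/2$. We can therefore fix $i\in[m]$ such that $\PP(\|\Pi e_i\|_2^2>1/2)\le\eta$.

Put $s=2\sqrt{\log(12n/\eta)}$ and $\sigma=1/(ms)\le1$. Let $U_+$ and $U_-$ have the two univariate laws from Lemma~\ref{lem:pair} with $w=1$ and $b=2$. Let $G$ be an independent standard Gaussian vector on $e_i^\perp\subset\R^m$. Take $P_X$ and $P_Y$ to be the laws of $\sigma U_+e_i+G/m$ and $\sigma U_-e_i+G/m$.

\subsubsection*{Lower bound for the MMD}

The integral \eqref{eq:mmd} factors over coordinates. On $[1/\sigma,3/\sigma]$, the Cauchy density is at least $\sigma^2/(10\pi)$. Hence coordinate $i$ contributes at least
\[
\frac{\sigma^2}{10\pi}\int\tau_1(\sigma\omega-2)^2\,d\omega=\frac{\sigma}{15\pi}.
\]
Each of the other $m-1$ coordinates contributes $\E e^{-|N-N'|/m}$, where $N,N'$ are independent standard normal variables. By Jensen's inequality, this is at least $e^{-\sqrt2/m}$. Thus $\MMD^2\ge e^{-\sqrt2}\sigma/(15\pi)\ge\sigma/200$, which is the stated bound.

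\subsubsection*{Upper bound for the total variation distance}

Suppose that $\|\Pi e_i\|_2^2\le1/2$, and let $y=(e_i-\Pi e_i)/\|e_i-\Pi e_i\|_2^2$. Then $y\perp V$, $y^\top e_i=1$ and $\|y\|_2^2\le2$. So $y=e_i-u$ with $u\perp e_i$ and $\|u\|_2\le1$. Since $z(e_i)=z(u)$, the phases of the two populations are $\sigma z(U_\pm u+sG)$.

The vector $U_\pm u+sG$ has the same law as $(U_\pm+sN)u+s(I-uu^\top)^{1/2}G$, where $N$ is an independent standard normal variable. By data processing, the total variation distance $v$ between the two laws of the phases is at most the distance between $U_++sN$ and $U_-+sN$. Let $f$ be the difference of the densities of these two variables. Then
\[
\hat f(\omega)=\{\tau_1(\omega-2)+\tau_1(\omega+2)\}e^{-s^2\omega^2/2}.
\]
This function is Lipschitz and supported on $\{1\le|\omega|\le3\}$. On that set, both $|\hat f|$ and $|\hat f'|$ are at most $(1+3s^2)e^{-s^2/2}$ almost everywhere. The Cauchy--Schwarz inequality and Plancherel's identity give
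\[
\|f\|_1^2\le\pi\int(1+x^2)f(x)^2dx=\frac12\int\big(|\hat f|^2+|\hat f'|^2\big)\le4(1+3s^2)^2e^{-s^2}.
\]
Hence $v\le(1+3s^2)e^{-s^2/2}\le12e^{-s^2/4}=\eta/n$, and Lemma~\ref{lem:tv} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:subset}}\label{pf:subset}

Put $g_r=\sqrt K\omega_r$ and replace $A$ by $\sqrt KA$, so that $\gamma_K(A)\ge p$. Let $L=\max\{4,\log(1/p)\}$ and $\theta_0=e^{-18}p^{1+\delta}/32$. We use Lemma~\ref{lem:rec} with parameter $\delta/40$ and write $B$ for its constant.

\subsubsection*{Success with constant probability}

We claim that there are $R_0\le4Be^{12}Kp^{-(1+\delta)/K}$ and a nonrandom distribution $\pi$ on the $K$-subsets of $[R_0]$ such that
\begin{equation}\label{eq:const}
\PP\big(\pi\{S:g_S\in A\}\ge\theta_0\big)\ge1/4 .
\end{equation}
If $L\ge K$, this follows from Lemma~\ref{lem:rec} with $\lambda=L/K$, because $L\le4+\log(1/p)$.

If $L<K$, we group the vectors into blocks. Let $b=\lceil K/L\rceil$, $K_1=\lfloor K/b\rfloor$ and $j=K-K_1b$. Then $j<K/L\le K/4$ and $b\le2K/L$, so $3L/8\le K_1\le L$. Let $u=g_1+\dots+g_j$. By Lemma~\ref{lem:sections}(b), with probability at least $1/2$,
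\[
\gamma_{K_1}\big((A-u)/\sqrt b\big)=\gamma_{K-j}(A-u)\ge e^{-L(1+4/L)}/2\ge e^{-(L+5)}.
\]
Split the subsequent vectors into blocks of size $b$. The block sums divided by $\sqrt b$ are independent standard Gaussian vectors. Apply Lemma~\ref{lem:rec} to them, conditionally on $u$, with order $K_1$ and $\lambda=(L+5)/K_1\in[1,6]$. Let $\pi$ select $[j]$ together with $K_1$ blocks chosen according to $\pi_{K_1}$. This uses $j+2K_1Mb\le2KM\le4Be^{12}K$ vectors. Since $e^{-(1+\delta)(L+5)}/32\ge\theta_0$, the claim \eqref{eq:const} follows.

\subsubsection*{Amplification and symmetrization}

Let $s=\lceil32\log(2/\beta)\rceil$. For a suitable $C_\delta$ we have $R\ge sR_0$, so $[R]$ contains $s$ disjoint groups of size $R_0$. Let $\bar\pi$ pick a group uniformly and apply $\pi$ within it. By Hoeffding's inequality, the event in \eqref{eq:const} occurs in at least $s/8$ groups, except with probability $e^{-s/32}\le\beta/2$. Thus
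\[
\PP\big(\bar\pi\{S:g_S\in A\}<\theta_0/8\big)\le\beta/2 .
\]
By exchangeability, the same bound holds for the image of $\bar\pi$ under each permutation of $[R]$. By Markov's inequality, with probability at least $1-\beta$, at least half of these images assign mass at least $\theta_0/8$ to $\{S:g_S\in A\}$. The average of all the images is the uniform distribution on $K$-subsets. It therefore assigns mass at least $\theta_0/16$, which proves the theorem with $c_0=e^{-18}/512$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}\label{pf:test}

\subsubsection*{Level and computational cost}

Condition on all frequencies. Hoeffding's inequality, applied to the real and imaginary parts, gives
\begin{equation}\label{eq:hoeff}
\PP\big(m_\ell|\widehat D_\ell-D(\xi_\ell)|^2>y\big)\le4e^{-y/8}.
\end{equation}
Under the null, $D=0$, so $\PP(\Psi>16)\le\sum_\ell\alpha/(2\ell^2)<\alpha$.

The permutation test has level $\alpha$ because the null distribution is invariant under the group of swaps. Given the data, random swaps multiply the summands of $\widehat D_\ell$, which have modulus at most $2$, by independent signs. Hoeffding's inequality bounds the conditional probability of $m_\ell|\widehat D_\ell|^2>y$ by $4e^{-y/16}$. The same union bound shows that the permutation critical value is at most $16$. So the permutation test rejects whenever \eqref{eq:test} does, and it suffices to study the power of \eqref{eq:test}.

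The phases cost $O(nRd)$ operations. Given the phases, $\widehat D_\ell$ costs $O(Km_\ell)$ operations, and $\sum_{\ell\le J}m_\ell\le2n^{1+\delta}/\delta$.

\subsubsection*{A set of informative frequencies}

Suppose that $\MMD\ge\epsilon$, and define $\delta_1$ by $(1+\delta_1)^3=1+\delta$. For $x>0$, let $A_x=\{\omega:|D(\omega)|^2\ge x\epsilon^2/2\}$. There is $x\ge1$ such that
\[
\Lambda(A_x)\ge p:=\delta_1x^{-(1+\delta_1)}.
\]
Otherwise we would have
\[
\MMD^2=\frac{\epsilon^2}2\int_0^\infty\Lambda(A_x)\,dx<\frac{\epsilon^2}{2}\Big(1+\int_1^\infty\delta_1x^{-(1+\delta_1)}dx\Big)=\epsilon^2 .
\]
Fix such an $x$. Since $|D|\le2$, we have $x\le8/\epsilon^2$.

\subsubsection*{Hitting the informative set}

Let $p_t=\gamma_1(A_x/t)$, so that $\int p_t\,d\nu(t)\ge p$. The measure $d\mu(t)=p_t\one\{p_t\ge p/2\}\,d\nu(t)$ has total mass at least $p/2$. Let $U_t$ be the fraction of $K$-subsets $S$ with $t\omega_S\in A_x$. We have
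\[
(p/2)^{-(1+\delta_1)/K}\le(2/\delta_1)^2\,(8/\epsilon^2)^{(1+\delta)/K}\le(16/\delta_1)^2\,\epsilon^{-2(1+\delta)/K}.
\]
So if $C$ is large, Theorem~\ref{thm:subset} applies with parameters $(\delta_1,p_t,\beta/6)$ to every $t$ with $p_t\ge p/2$. For each such $t$, it gives $U_t\ge c_0(p/2)^{\delta_1}p_t$ except with probability $\beta/6$. By Fubini's theorem and Markov's inequality, with probability at least $1-\beta/3$, this bound holds on a set carrying at least half of the mass of $\mu$. On that event,
\begin{equation}\label{eq:hit}
\PP(\xi_1\in A_x\mid\om)=\int U_t\,d\nu(t)\ge c_0\,p^{1+\delta_1}/8 .
\end{equation}

\subsubsection*{Lower bound for the statistic}

Extend $(\xi_\ell)$ to an infinite sequence that is i.i.d.\ given $\om$, and let $\ell$ be the first index with $\xi_\ell\in A_x$. By \eqref{eq:hit}, there is $C_1=C_1(\beta,\delta)\ge1$ such that $\ell\le C_1x^{(1+\delta_1)^2}$ with probability at least $1-2\beta/3$. On this event, if $C^2\ge8C_1$,
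\[
\ell^{1/(1+\delta)}\le C_1x^{1/(1+\delta_1)}\le8C_1/\epsilon^2\le n .
\]
Hence $\ell\le J$ and $m_\ell\ge nx^{-1/(1+\delta_1)}/(2C_1)$. It follows that
\[
m_\ell|D(\xi_\ell)|^2\ge\frac{n\epsilon^2}{4C_1}\,x^{\delta_1/(1+\delta_1)}\ge\frac{C^2}{4C_1}\Big(1+\frac{\delta_1}2\log x\Big).
\]
The pair $(\ell,\xi_\ell)$ is independent of the data. So by \eqref{eq:hoeff}, outside a further event of probability at most $\beta/3$,
\[
m_\ell|\widehat D_\ell|^2\ge\tfrac12m_\ell|D(\xi_\ell)|^2-8\log(12/\beta).
\]
On the other hand, $\log(8\ell^2/\alpha)\le\log(8C_1^2/\alpha)+4\log x$. If $C$ is large in terms of $\alpha,\beta,\delta$, these bounds give $\Psi>16$ for every value of $x\ge1$. The power is therefore at least $1-\beta$. \qed

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:pop}}\label{pf:cor}

For $k_\nu$, apply Theorem~\ref{thm:test} with $\delta=1/2$, $K=\lceil\log n\rceil$ and $\epsilon=C_0n^{-1/2}$. This gives $R^\star\lesssim\log n$. For the product Laplace kernel we use \citet[Theorem 7]{choikim}. It states that the RFF-MMD permutation test with $R=n$ has $\rho\le C(\alpha,\beta)n^{-1/2}$ for any continuous translation-invariant characteristic kernel with values in $[0,1]$ and absolutely continuous $\Lambda$. Hence $R^\star\le n$. In both cases $R^\star\le d$ as well, because taking the coordinate vectors as frequencies reveals the data.

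For the lower bounds, take $\eta=(1-\alpha-\beta)/3$ and $m=\lceil2R/\eta\rceil\le3R/\eta$. Consider an $R$-feature test with $\rho\le C_0n^{-1/2}$. If $d<m$, then $R\ge\eta d/3$. Otherwise, since $\alpha+2\eta<1-\beta$, Theorems~\ref{thm:radial} and~\ref{thm:laplace} give, respectively,
\[
c_\nu e^{-7m}\le\frac{C_0^2}n\qquad\text{and}\qquad\frac1{400\,m\sqrt{\log(12n/\eta)}}\le\frac{C_0^2}n .
\]
Solving for $m$ proves Corollary~\ref{cor:main}.

The derivation of \eqref{eq:hit} does not involve $n$ or $\alpha$. When \eqref{eq:hit} holds, some $t$ and $S$ satisfy $|D(t\omega_S)|\ge\epsilon/\sqrt2$. Since $e^{\sqrt{-1}\,t\omega_S^\top X}$ is a function of $z(X)$ of modulus one, the total variation distance is at least $\epsilon/(2\sqrt2)\ge\epsilon/3$. For the Gaussian kernel we can take $t=1$, so $\om\notin\mathcal E_K$ by \eqref{eq:me}. This proves Corollary~\ref{cor:pop}. \qed

\subsection{Proof of Lemma~\ref{lem:plant}}\label{pf:plant}

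Increasing $q$ weakens the condition on $M$ and strengthens the conclusion, so we may assume that $q=\gamma_m(A)$. Let $h_j$ be as in Lemma~\ref{lem:sections}. The first two steps follow the planting argument of \citet{mossel}, with hypercontractivity in place of their spread assumption.

\subsubsection*{Planting a solution}

Add a column $(w_{r,0})_{r\in[m]}$ to $W$. Under $\PP$, all entries are independent standard Gaussian vectors. Let $\Q$ be $\PP$ conditioned on $\sum_rw_{r,0}\in A$. Under $\Q$, the array $W$ keeps its law and is independent of the new column. Moreover, $v_T=\sum_{r\in T}w_{r,0}$ has density $h_{|T|}/q$ with respect to $\gamma_{|T|}$. Define
\[
Z=\frac1{q(M+1)^m}\sum_{i\in\{0,\dots,M\}^m}\one_A\Big(\sum_{r=1}^mw_{r,i_r}\Big).
\]
Both $Z$ and $\PP$ are invariant under permutations of the entries within each row. Therefore
\begin{equation}\label{eq:plant}
\Q(Z\le\zeta)=\E_\PP\Big[q^{-1}\one_A\Big(\sum_rw_{r,0}\Big)\one\{Z\le\zeta\}\Big]=\E_\PP\big[Z\one\{Z\le\zeta\}\big]\le\zeta .
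\end{equation}

\subsubsection*{Discarding large overlaps}

Grouping the terms of $Z$ according to $T=\{r:i_r=0\}$ gives
\[
Z=\sum_{T\subseteq[m]}b_T\,\frac{F_T(v_T)}q,\qquad b_T=\frac{M^{m-|T|}}{(M+1)^m}\le M^{-|T|},\qquad\sum_Tb_T=1 .
\]
Let $Z'$ be the part of this sum with $T\notin\mathcal T$. Given the new column, $F_T(v_T)$ has mean $h_{|T|}(v_T)$. By Jensen's inequality and Lemma~\ref{lem:sections}(a),
\[
\E_\Q\big[(F_T(v_T)/q)^\delta\big]\le\E_\Q\big[(h_{|T|}(v_T)/q)^\delta\big]=\int(h_{|T|}/q)^{1+\delta}d\gamma_{|T|}\le q^{-\delta(1+\delta)|T|/m}.
\]
Since $y\mapsto y^\delta$ is subadditive and $B\ge1$,
\[
\E_\Q[(Z')^\delta]\le\sum_{|T|>\eta m}\big(q^{-(1+\delta)/m}/M\big)^{\delta|T|}\le2^mB^{-\delta\eta m}\le\zeta^2/2 .
\]
Hence $\Q(Z'>\zeta/2)\le(2/\zeta)^\delta\zeta^2/2\le\zeta$. Together with \eqref{eq:plant}, this shows that $Z-Z'\ge\zeta/2$ with $\Q$-probability at least $1-2\zeta$. In that case, some $T\in\mathcal T$ satisfies $F_T(v_T)\ge\zeta q/2$.

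\subsubsection*{Removing the planted column}

By Markov's inequality, with probability at least $1-4\zeta$ over $W$, the conditional probability given $W$ that such a $T$ exists is at least $1/2$. Fix such a $W$, and put $E_T=\{v:F_T(v)\ge\zeta q/2\}$. For some $T\in\mathcal T$,
\[
\frac1{2|\mathcal T|}\le\Q(v_T\in E_T\mid W)=\int_{E_T}\frac{h_{|T|}}q\,d\gamma_{|T|}\le\big\{q^{-2\eta}\,\gamma_{|T|}(E_T)\big\}^{1/2}.
\]
The last step uses the Cauchy--Schwarz inequality and Lemma~\ref{lem:sections}(a) with exponent $2$. Rearranging proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}\label{pf:rec}

Let $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. Choose $\eta\in(0,\delta]$ and an integer $K_0\ge6/\delta$ such that
\[
4\eta+3H(\eta)\le\delta/2\qquad\text{and}\qquad\sum_{i>K_0}8e^{-\delta i}\le1/4 .
\]
Let $\eta_0=1/(2K_0)$, and define $B$ by $B^{\delta\min\{\eta,\eta_0\}}=1024$. These constants depend only on $\delta$. We fix $\lambda$ and $M$, and show by induction on $K$ that the stated event fails with probability at most
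\[
\varepsilon_K=\frac14+\sum_{K_0<i\le K}8e^{-\delta i}\le\frac12 .
\]

\subsubsection*{The case $K\le K_0$}

Arrange $KM$ of the vectors in a $K\times M$ array, and let $\pi_K$ pick one entry uniformly from each row. Apply Lemma~\ref{lem:plant} with $m=K$, $q=e^{-\lambda K}$, $\zeta=1/16$ and $\eta_0$ in place of $\eta$. Its conditions hold because $M\ge Be^{(1+\delta)\lambda}$ and $1024^K\ge2^{K+9}$. Here $\mathcal T=\{\emptyset\}$ and $\gamma_0$ is a point mass. So the conclusion says that $F_\emptyset(0)\ge q/32$ with probability at least $3/4$. This suffices, since $F_\emptyset(0)=\pi_K\{S:g_S\in A\}$.

\subsubsection*{Construction of $\pi_K$ for $K>K_0$}

Set
\[
j=\lceil\delta K\rceil\le2\delta K,\qquad m=K-j,\qquad q=e^{-(1+9\delta)\lambda K},\qquad\zeta=e^{-\delta K}.
\]
Let $\mathcal T=\{T\subseteq[m]:|T|\le\eta m\}$, so that $|\mathcal T|\le e^{H(\eta)K}$. For $T\in\mathcal T$, put $K_T=j+|T|$. Then $\delta K\le K_T\le3\delta K$.

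Arrange the first $mM$ vectors in an $m\times M$ array $W$. At least $KM\ge2K_TM$ vectors remain, and they form a second pool. The distribution $\pi_K$ picks $T\in\mathcal T$ uniformly. It then picks one uniform entry from each row of $W$ outside $T$ and, independently, $K_T$ vectors from the second pool according to $\pi_{K_T}$. This selects $m-|T|+K_T=K$ vectors, by a rule that does not depend on $A$.

\subsubsection*{Reduction to a smaller problem}

Define $F_T$ by \eqref{eq:F}, and let $A_T=\{v:F_T(v)\ge\zeta q/2\}$. We show that with probability at least $1-8\zeta$ over $W$,
\begin{equation}\label{eq:reduce}
\gamma_{K_T}(A_T)\ge e^{-\lambda K_T}\qquad\text{for some }T\in\mathcal T .
\end{equation}

Let $\mathcal U=\{u:\gamma_m(A-u)\ge q\}$. Since $e^{-(1+8\delta)\lambda K}/2\ge q$, Lemma~\ref{lem:sections}(b) gives $\gamma_j(\mathcal U)\ge1/2$. For each $u\in\mathcal U$, we apply Lemma~\ref{lem:plant} to $A-u$. Its conditions hold because $\delta\le1/40$ implies
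\[
q^{-(1+\delta)/m}\le\exp\Big\{\frac{(1+\delta)(1+9\delta)}{1-2\delta}\lambda\Big\}\le e^{(1+13\delta)\lambda}
\qquad\text{and}\qquad
\frac{2^{m+1}}{\zeta^2}\le2^{2m+1}\le B^{\delta\eta m}.
\]
Replacing $A$ by $A-u$ replaces $F_T(v)$ by $F_T(u+v)$. Thus for each $u\in\mathcal U$, with probability at least $1-4\zeta$,
\begin{equation}\label{eq:eachu}
\sum_{T\in\mathcal T}\gamma_{|T|}(A_T-u)\ge\frac{q^{2\eta}}{4|\mathcal T|^2}.
\end{equation}
By Fubini's theorem and Markov's inequality, with probability at least $1-8\zeta$ over $W$, inequality \eqref{eq:eachu} holds on a set of $u$ of $\gamma_j$-measure at least $1/4$. We integrate over $u$ and use $\gamma_j*\gamma_{|T|}=\gamma_{K_T}$. Some $T\in\mathcal T$ then satisfies
\[
\gamma_{K_T}(A_T)\ge\frac{q^{2\eta}}{16|\mathcal T|^3}\ge\exp\{-4\eta\lambda K-3H(\eta)K-3\}\ge e^{-\delta\lambda K}\ge e^{-\lambda K_T}.
\]
Here we used $\lambda\ge1$, the choice of $\eta$, and $3\le\delta K/2$. This proves \eqref{eq:reduce}.

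\subsubsection*{Completing the induction}

Condition on an array $W$ satisfying \eqref{eq:reduce}, and fix a corresponding $T$. The set $A_T$ is determined by $W$, and the second pool is independent of $W$. Since $1\le K_T<K$, the induction hypothesis applies to $A_T$. Except with probability $\varepsilon_{K-1}$, the sum selected by $\pi_{K_T}$ lies in $A_T$ with $\pi_{K_T}$-probability at least
\[
\tfrac1{32}e^{-(1+17\delta)\lambda K_T}\ge\tfrac1{32}e^{-6\delta\lambda K}.
\]
From any point of $A_T$, the entries selected from $W$ complete a sum in $A$ with probability at least $\zeta q/2$. Using $2|\mathcal T|\le e^{\delta K}$, we conclude that
\[
\pi_K\{S:g_S\in A\}\ge\frac1{|\mathcal T|}\cdot\frac{\zeta q}2\cdot\frac{e^{-6\delta\lambda K}}{32}\ge\frac1{32}e^{-(1+17\delta)\lambda K}.
\]
The total failure probability is at most $8e^{-\delta K}+\varepsilon_{K-1}=\varepsilon_K$. \qed

\end{document}
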